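# The exact threshold for convergence of iterated expansive mappings at degenerate fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luke, Thao and Tam proved that Picard iterations of an almost averaged mapping approach the fixed point set when the violation, multiplied by the *square* of the constant of metric subregularity, is small enough. We remove the square at degenerate fixed points of semialgebraic mappings and find the exact threshold that takes its place. Suppose that, at distance $\delta$ from the fixed points, the residual is at least $\delta^p/\kappa$ with $p>1$, and the violation between pairs of points is at most $\varepsilon\delta^{p-1}$. If $\varepsilon\kappa<p-1$, the iterates converge locally, with finite length and at the rate $k^{-1/(p-1)}$, although they may move away from the fixed points on the way. This holds near every point of a dense open subset of the fixed point set, and in particular near every isolated fixed point. The constant $p-1$ cannot be increased. The result is applied to nonmonotone forward–backward splitting.

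**2020 Mathematics Subject Classification:** Primary 49J53, 65K10; Secondary 47H09, 03C64, 90C26.

## 1. Introduction

This paper determines how expansive a mapping may be near a degenerate fixed point before its Picard iteration stops converging. The starting point is the theorem on (sub)linear convergence of Luke, Thao and Tam [15, Section 2.3]. Suppose that, at distance about $\delta$ from its fixed points, $T$ is pointwise almost averaged with averaging constant $\alpha$ and violation $\varepsilon_\delta$, and $T-\mathrm{Id}$ is metrically subregular with constant $\kappa_\delta$. Their theorem says that the distance of the iterates to $\operatorname{Fix}T$ decreases to zero if
$$\varepsilon_\delta\,\kappa_\delta^2<\frac{1-\alpha}{\alpha}.\tag{1.1}$$
For bounded $\kappa_\delta$, plane rotations show that (1.1) is sharp. At a degenerate fixed point one has instead $\kappa_\delta=\kappa\delta^{1-p}$ with $p>1$. For fixed $\alpha$, condition (1.1) then admits violations of order $\delta^{2(p-1)}$ and gives at best the rate $k^{-1/(2(p-1))}$.

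Theorem 2.12 replaces (1.1) in this regime by
$$\sup_\delta\ \varepsilon_\delta\,\kappa_\delta<p-1.\tag{1.2}$$
The admissible violation grows to order $\delta^{p-1}$, and any multiple of the residual may be added to it. The iterates themselves converge, with $\|x^k-x^*\|=O(k^{-1/(p-1)})$ and $\|x^{k+1}-x^k\|=O(k^{-p/(p-1)})$. The constant in (1.2) is optimal for every $p$ and every $\alpha$.

There are three restrictions that [15] does not have. The averaging inequality is required between all nearby pairs of points, the mapping is semialgebraic or more generally definable, and a nowhere dense subset of $\operatorname{Fix}T$ is excluded. Section 3.2 shows that none of them can be dropped, even if $p-1$ in (1.2) is replaced by an arbitrarily small positive number.

Later work in the framework of [15] has established necessity of subregularity for linear convergence [14] and extensions to metric spaces [4, 12]. Linear rates for nonmonotone splitting appear in [1, 9], and sublinear rates for averaged mappings in [5, 13]. These convergence proofs make a distance to the solutions decrease at every step. Under the present hypotheses the distance need not decrease (Example 2.2). The methods for expansive mappings in [6, 7] are anchored iterations, and Kurdyka–Łojasiewicz theory [2] requires a descent function, which is not assumed here. The exponent $1/(p-1)$ is familiar from descent methods and from the monotone proximal point method under a growth condition [10]. The contribution of this paper is the exact amount of expansion under which convergence, and this rate, persist.

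The idea is that rotation, the obstruction behind (1.1), cannot be rigid at a degenerate fixed point. Its angular velocity tends to zero with the radius, so it shears, and the shear must be offset by violation or by damping. To quantify this we compare a trajectory with its rescalings, a device due to Bénilan and Crandall [3]. The selection of worst cases along definable curves is in the spirit of Kurdyka [11].

Section 2.1 introduces the class of mappings. Sections 2.2 and 2.3 bound the step lengths. Section 2.4 constructs a Lyapunov function for a limiting differential inclusion, and this is where the constant $p-1$ arises. The main theorem and a set-valued extension are in Section 2.5. Section 3 treats forward–backward splitting and sharpness.

### 1.1 Basic definitions and notation

Let $\mathbb E$ be a Euclidean space and $\mathbb B_t(y)$ the closed ball of radius $t$ about $y$. Let $T:\mathbb E\to\mathbb E$ have a nonempty closed fixed point set $S$, and put
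$$F=\mathrm{Id}-T,\qquad d(x)=\operatorname{dist}(x,S).$$
For a Picard iteration $x^{k+1}=Tx^k$ we write $v^k=Fx^k$ and $r_k=\|v^k\|$. The exponent $p>1$ is fixed. The letter $C$ denotes constants that may change from line to line.

*Definable* means definable in a fixed polynomially bounded o-minimal expansion of the real field that contains $t\mapsto t^p$. Semialgebraic and globally subanalytic mappings qualify for every real $p$ [16]. We use the following standard facts [8, 16].

- **(D1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(D2)** In a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and open intervals, and on each interval the function is $C^1$ and monotone. In particular, a bounded definable $f$ on $(0,1)$ has a limit at $0$, and $\tau f'(\tau)\to0$ as $\tau\to0$.
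- **(D3)** A positive definable function on $(0,1)$ is asymptotic at $0$ to $c\tau^a$, where $c>0$ and the power $\tau^a$ is definable.
- **(D4)** A definable set is a $C^1$ manifold, and a given definable function on it is continuous, near each point of a dense relatively open subset.

## 2. General theory: Picard iterations

### 2.1 Almost averaged mappings of order $p$

**Definition 2.1 (almost averaged of order $p$).** The mapping $T$ is *almost averaged of order $p$* on an open set $U$, with constants $\alpha\in(0,1)$ and $\varepsilon,K\ge0$, if for all $x,y\in U$
$$\|Tx-Ty\|^2\le\bigl(1+e(x,y)\bigr)\|x-y\|^2-\frac{1-\alpha}{\alpha}\|Fx-Fy\|^2,\tag{2.1}$$
where
$$e(x,y)=\varepsilon\max\{d(x),d(y)\}^{p-1}+K\max\{\|Fx\|,\|Fy\|\}.$$

For $K=0$ this says that $T$ is almost averaged in the sense of [15], with violation $\varepsilon\delta^{p-1}$, on $\{x\in U:d(x)\le\delta\}$. A violation proportional to the residual also occurs in the gradually expansive operators of Diakonikolas [7]. Here $K$ is unrestricted.

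Expanding the square shows that (2.1) is equivalent to
$$\tfrac1\alpha\|Fx-Fy\|^2\le2\langle x-y,Fx-Fy\rangle+e(x,y)\|x-y\|^2.\tag{2.2}$$
In the examples $F$ is locally Lipschitz, and we check $\frac1\alpha\|DF\,h\|^2\le2\langle h,DF\,h\rangle+e\|h\|^2$ almost everywhere on a convex body. Integration along segments and Jensen's inequality then give (2.2) on that body with violation $e$.

**Example 2.2 (the distance need not decrease).** Let $T(\xi,\eta)=(\xi/2,\ \eta-\eta^3-a\xi\eta)$ with $a=1.9$, so that $S=\{0\}$. As $x=(\xi,\eta)\to0$,
$$\begin{aligned}2\langle h,DF\,h\rangle-2\|DF\,h\|^2&\ge(\tfrac12-o(1))h_1^2+2a\eta h_1h_2+\bigl((6-o(1))\eta^2-C|\xi|\bigr)h_2^2\\&\ge-\bigl((2a^2-6+o(1))\eta^2+C|\xi|\bigr)h_2^2 .\end{aligned}$$
Since $|\xi|\le2\|Fx\|$, Definition 2.1 holds near $0$ with $p=3$, $\alpha=1/2$ and $\varepsilon=1.3$. Also $|\eta|^3\le(1+2a|\eta|)\|Fx\|$, so $\|x\|^3\le1.1\,\|Fx\|$ near $0$. Theorem 2.12 will therefore apply.

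On the curve $\xi=-2\eta^2$, however, $\|Tx\|^2-\|x\|^2=2.6\,\eta^4+O(\eta^6)>0$. Hence no choice of constants satisfies (1.1) on a neighborhood of $0$. △

In the rest of Section 2, $T$ is definable and satisfies Definition 2.1. The statements are local, so we fix a small open ball centered at a point of $S\cap U$ and let $S_0$ be its intersection with $S$. We also fix a small $t_0>0$.

Apply (2.2) with $y$ a nearest point of $S$. This gives $\|Fx\|\le3d(x)$ for all $x$ within $2t_0$ of $S_0$. On that set we may therefore assume $e\le1$, so that $T$ is $2$-Lipschitz. Consequently, if $y\in S_0$, $t\le t_0$ and $x^k\in\mathbb B_t(y)$, then $r_k\le3t$, $r_{k+1}\le2r_k$, and
$$r_{k+1}\le \exp\bigl(C(t^{p-1}+r_k)\bigr)\,r_k,\qquad\|x^{k+1}-y\|\le \exp\bigl(C(t^{p-1}+r_k)\bigr)\|x^k-y\|.\tag{2.3}$$
Moreover, for $r>0$,
$$e(x,x')\le C\Bigl(t+\frac{t^p}r\Bigr)\frac rt\qquad\text{if }x,x'\in\mathbb B_{2t}(y)\text{ and }\|Fx\|,\|Fx'\|\le2r.\tag{2.4}$$

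### 2.2 Circulation around triangles

An orbit can be long and stay in a small ball by turning in small loops. We measure this possibility on triples of points.

**Definition 2.3 (triangles).** Let $y\in S_0$, $t\le t_0$ and $0<r\le\rho\le400t$. A *triangle of type $(t,r,\rho)$ at $y$* is a triple $x_1,x_2,x_3\in\mathbb B_t(y)$ such that $\|x_i-x_j\|\le\rho$ and the vectors $v_i=Fx_i$ satisfy $\|v_i\|\le r$. Put $\pi_{ij}=\langle x_i-x_j,v_i-v_j\rangle$. The *circulation* and the *strain* of the triangle are
$$\gamma=\frac{|\langle x_1-x_2,v_2-v_3\rangle|}{\rho r}\le2,\qquad\sigma=\frac t{\rho^2r}\sum_{i<j}|\pi_{ij}|+t+\frac{t^p}r .$$

**Lemma 2.4 (shear inequality).** Let a triangle of type $(t,r,\rho)$ at $y$ be the value at $\omega=0$ of a family $x_i(\omega)$, $|\omega|\le1$, and put $v_i(\omega)=Fx_i(\omega)$. Let $a,q,m\in[0,\frac12]$ and $\nu\le\frac1{10}$. Suppose that the functions
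$$e^{-a\omega}\frac{x_i(\omega)-y}t,\qquad e^{-q\omega}\frac{v_i(\omega)}r,\qquad e^{-m\omega}\frac{x_i(\omega)-x_j(\omega)}\rho$$
are $\nu$-Lipschitz. Then, for $0<s\le t/\rho$,
$$|q-m|\,\gamma\le C\Bigl[\frac\sigma s+\nu+s(1+\sigma)\Bigl(a+\nu+\frac\rho t\Bigr)\Bigr].\tag{2.5}$$

*Proof.* Put $\Delta x_i=x_i(\omega)-x_i$ and $\Delta v_i=v_i(\omega)-v_i$. The hypothesis gives $x_i(\omega)\in\mathbb B_{2t}(y)$, $\|v_i(\omega)\|\le2r$, $\|\Delta x_i\|\le Ct|\omega|(a+\nu)$, and
$$\Delta v_i=q\omega v_i+O\bigl(r|\omega|(\nu+|\omega|)\bigr),\qquad\Delta x_i-\Delta x_j=m\omega(x_i-x_j)+O\bigl(\rho|\omega|(\nu+|\omega|)\bigr).$$
With indices modulo $3$, let $\Sigma=\sum_i\langle x_i(\omega)-x_{i+1},v_i(\omega)-v_{i+1}\rangle$. Then
$$\Sigma=\sum_{i<j}\pi_{ij}+\sum_i\langle\Delta x_{i+1}-\Delta x_i,v_{i+1}\rangle+\sum_i\langle x_i-x_{i+1},\Delta v_i\rangle+\sum_i\langle\Delta x_i,\Delta v_i\rangle .$$
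For $P=\langle x_1-x_2,v_2-v_3\rangle$ one has the identities
$$\sum_i\langle x_{i+1}-x_i,v_{i+1}\rangle=\pi_{13}-P,\qquad\sum_i\langle x_i-x_{i+1},v_i\rangle=\pi_{12}+\pi_{23}+P.$$
Choose $\omega=\pm s\rho/t$ so that $(q-m)\omega P\le0$. Substitution gives
$$\frac{t\,\Sigma}{\rho^2r}\le-s|q-m|\gamma+C\bigl[\sigma+s\nu+s^2(a+\nu+\rho/t)\bigr].$$
On the other hand, $\|x_i(\omega)-x_{i+1}\|\le\rho\,(1+Cs(a+\nu))$. So (2.2) and (2.4) yield
$$\frac{t\,\Sigma}{\rho^2r}\ge-C\sigma\bigl(1+s^2(a+\nu)\bigr).$$
Combining the two bounds proves (2.5). □

Let $\Gamma(y,s)$ be the supremum of $\gamma$ over all triangles at $y$ with $\sigma\le s$. Let $g(y,t,r,\rho)$ be the supremum of $\gamma/(1+\sigma)$ over the triangles of type $(t,r,\rho)$ at $y$. Empty suprema are $0$. Both functions are definable.

**Proposition 2.5 (circulation requires strain).**

(i) For each $y\in S_0$, $\Gamma(y,s)\to0$ as $s\to0$.

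(ii) $\sum_{j\in\mathbb Z}g(y,t,r,2^j)^{1/2}\le C$, uniformly in $y$, $t$ and $r$.

*Proof.* (i) Otherwise (D1) gives $\eta>0$ and a definable family of triangles at $y$, indexed by $\tau\in(0,1)$, with $\gamma\ge\eta$ and $\sigma\to0$ as $\tau\to0$. Since $r\le\rho\le400t\le400\sigma$, (D3) shows that $t,r,\rho$ are asymptotic to multiples of $\tau^a,\tau^q,\tau^m$ with positive exponents. After replacing $\tau$ by a root of $\tau$, the exponents are at most $1/2$.

The functions $(x_i-y)/\tau^a$, $v_i/\tau^q$ and $(x_i-x_j)/\tau^m$ are bounded and definable. By (D2), the triangles with parameters $\tau e^\omega$ satisfy the hypothesis of Lemma 2.4 with $\nu\to0$.

If $q\ne m$, then (2.5) with $s=\sqrt\sigma$ gives $\gamma\to0$. If $q=m$, then $\rho/r$ is bounded, and (2.2) and (2.4) give
$$\gamma^2\le\frac{\|v_2-v_3\|^2}{r^2}\le C\sigma\,\frac\rho t\,\frac\rho r\to0 .$$
Both cases contradict $\gamma\ge\eta$.

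(ii) Fix $\eta\in(0,1]$. We first show that if $g(y,t,r,\cdot)\ge\eta$ on an interval $[\rho_0,R\rho_0]$, then $R$ is bounded in terms of $\eta$ alone.

Wherever $g\ge\eta$, select definably a triangle with $\gamma\ge\eta/2$ and $\sigma\le4/\eta$. Let $f$ range over the coordinates of $(x_i-y)/t$, $v_i/r$ and $(x_i-x_j)/\rho$, regarded as functions of $\rho$. They are bounded by $1$. By (D2), $[\rho_0,\sqrt R\rho_0]$ contains an interval of logarithmic length at least $c_\eta\log R$ on which every $f$ is $C^1$ and both $f$ and $\rho f'$ are monotone. On the logarithmic middle third of this interval, $|\rho f'|$ is at most its logarithmic mean over one of the outer thirds. Hence $|\rho f'|\le C_\eta/\log R$ there, and also $\rho/t\le400/\sqrt R$.

For large $R$, apply Lemma 2.4 at the logarithmic midpoint $\rho$, using the triangles selected at $\rho e^{\omega/2}$ and $(a,q,m)=(0,0,\frac12)$. For each fixed $s$ this gives
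$$\frac\eta4\le\frac{4C}{\eta s}+o(1)\qquad(R\to\infty),$$
uniformly in $y,t,r$. This is false for large $s$, so $R$ is bounded.

The least upper bound for $R$ is a definable function of $\eta$. By (D3) it is at most $C\eta^{-n}$ for some $n$. By (D2), the set $\{\rho:g\ge\eta\}$ has a uniformly bounded number of components. It therefore contains at most $C\log(2/\eta)$ powers of two. Summing over $\eta=2^{-i}$ proves (ii). □

For $y\in S_0$ and $t>0$, define the rescaled residual
$$A_{y,t}(z)=t^{-p}F(y+tz).$$

**Definition 2.6 (regular fixed points).** A point $\bar x\in S_0$ is *regular* if $S$ is a $C^1$ manifold near $\bar x$ and the following hold as $(y,t)\to(\bar x,0)$ with $y\in S_0$: $\Gamma(y,t)\to0$, and $\operatorname{gph}A_{y,t}$ converges in the Painlevé–Kuratowski sense.

**Lemma 2.7 (density).** The regular points are dense in $S_0$.

*Proof.* Let $G$ be a bounded definable function on $S_0\times(0,1)$, and put $G_0(y)=\lim_{t\to0}G(y,t)$. Let $t_n(y)\in(0,1]$ be the largest number such that $|G(y,\cdot)-G_0(y)|\le1/n$ on $(0,t_n(y))$. By (D4), $G_0$ and all the $t_n$ are continuous at every point of a residual subset of $S_0$. At such a point $\bar x$, we have $G(y,t)\to G_0(\bar x)$ as $(y,t)\to(\bar x,0)$.

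Apply this to $\Gamma$, using Proposition 2.5(i). Apply it also to $\operatorname{dist}(w,\operatorname{gph}A_{y,t})\le\|w\|$ for $w$ in a countable dense subset of $\mathbb E\times\mathbb E$. Distance functions are $1$-Lipschitz, and their pointwise convergence is equivalent to set convergence [17, Chapter 4]. The claim follows from (D4) and Baire's theorem. □

From now on $\bar x$ is a regular point.

### 2.3 Step lengths of Picard iterations

**Lemma 2.8 (steps of comparable length).** There are $\theta,C_0>0$ with the following property. Let $y\in S_0$ be sufficiently close to $\bar x$, let $r\le12t$ be a power of two, and suppose $t+t^p/r\le\theta$. If $M$ consecutive iterates lie in $\mathbb B_t(y)$ and satisfy $r/4<r_k\le r$, then $Mr\le C_0t$.

*Proof.* Number the iterates $0,\dots,M-1$ and put $N=\lfloor M/2\rfloor$. It suffices to derive a contradiction from $Nr\ge t/\theta$ when $\theta$ is small. Let $H$ be the power of two with $200t\le Hr<400t$. Then $H>1$ and $H/N\le400\theta\le1$.

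*Step 1: the mean strain is small.* Fix $h\le H$ and put
$$\pi_k=\langle x^k-x^{k+h},v^k-v^{k+h}\rangle,\qquad D_k=\|x^k-x^{k+h}\|^2\le h^2r^2 .$$
By (2.2) and (2.4), $2\pi_k+\epsilon\ge\alpha^{-1}\|v^k-v^{k+h}\|^2$, where $\epsilon=C\theta h^2r^3/t$. Hence
$$D_k-D_{k+1}=2\pi_k-\|v^k-v^{k+h}\|^2\ge(1-\alpha)(2\pi_k+\epsilon)-\epsilon .$$
Sum over any $N$ consecutive indices $k$ with $k+h<M$, and use $1/N\le\theta r/t$. This gives
$$\frac1N\sum_k\bigl(|\pi_k|+\|v^k-v^{k+h}\|^2\bigr)\le C\theta\,\frac{h^2r^3}t.\tag{2.6}$$

For $h=1,2,4,\dots,H/2$ and $0\le k<N$, the triple $(x^k,x^{k+h},x^{k+2h})$ is a triangle of type $(t,r,2hr)$. Let $\bar\gamma_h$ and $\bar\sigma_h$ be the means over $k$ of its circulation and strain. By (2.6), $\bar\sigma_h\le C\theta\le1$.

*Step 2: the total circulation is not small.* Put
$$c_h(k)=\langle v^{k+h},x^k-x^{k+h}\rangle,\qquad a_h=\frac1{Nhr^2}\sum_{k=0}^{N-1}c_h(k).$$
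Since $2\langle v^{k+1},v^k\rangle=r_k^2+r_{k+1}^2-\|v^k-v^{k+1}\|^2$, (2.6) gives $a_1\ge\frac1{16}-C\theta$. Also $a_H\le2t/(Hr)\le\frac1{100}$. Next,
$$c_h(k)+c_h(k+h)-c_{2h}(k)=\langle x^k-x^{k+h},v^{k+h}-v^{k+2h}\rangle,$$
and $|c_h(k)|\le hr^2$. Averaging over $k$ gives $a_h-a_{2h}\le\bar\gamma_h+h/N$. Summing over $h$, we obtain
$$\sum_h\bar\gamma_h\ge\tfrac1{20}-C\theta.\tag{2.7}$$

*Step 3: contradiction.* Given $\eta>0$, regularity provides $\eta'>0$ such that $\gamma\le\eta+2\sigma/\eta'$ for all triangles at points $y$ close enough to $\bar x$. Thus $\bar\gamma_h\le\eta+C\theta/\eta'$. We also have $\bar\gamma_h\le2g(y,t,r,2hr)$, because $\bar\sigma_h\le1$. The geometric mean of these two bounds and Proposition 2.5(ii) give
$$\sum_h\bar\gamma_h\le C(\eta+C\theta/\eta')^{1/2}.$$
Choosing first $\eta$ and then $\theta$ small contradicts (2.7). □

**Proposition 2.9 (step lengths).** There is $C_1$ such that, for all $y\in S_0$ close to $\bar x$ and all small $t$,
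$$x^0,\dots,x^n\in\mathbb B_t(y)\quad\Longrightarrow\quad r_n\le C_1\Bigl(\frac t{n+1}+t^p\Bigr).$$

*Proof.* Let $R$ be a large constant. Divide $\{0,\dots,n\}$ into consecutive blocks as follows. If a block starts at $k$ and $r_k<Rt^p$, it consists of $k$ alone and is called *slow*. Otherwise it is *fast*. Its *level* is then the power of two $r$ with $r/4<r_k\le r/2$, and it continues for as long as $r/4<r_j\le r$.

Lemma 2.8 applies to every fast block if $R$ is large and $t$ is small. A block of level $r$ thus has at most $C_0t/r$ elements. By (2.3), the step that follows it has length at most
$$\tfrac r2\exp\bigl(CC_0(t^p/r+t)\bigr)\le r .$$
Hence the next block, if there is one, starts with a step of length at most $r/4$. If that block is fast, its level is at most $r/2$. A fast block that follows a slow one has level less than $8Rt^p$, because $r_{k+1}\le2r_k$.

Suppose $r_n\ge8Rt^p$, and let $r\ge r_n$ be the level of its block. Then all earlier blocks are fast, and their levels at least double at each step backwards. So $n+1\le2C_0t/r$, which gives $r_n\le2C_0t/(n+1)$. □

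### 2.4 Metric subregularity and the limit inclusion

We now add Hölder metric subregularity of $F$:
$$d(x)^p\le\kappa\|Fx\|\qquad(x\in U).\tag{2.8}$$
Let $L$ be the tangent space to $S$ at $\bar x$, and let $Q$ be the orthogonal projector onto $L^\perp$. Let $A:\mathbb E\rightrightarrows\mathbb E$ be the mapping whose graph is the limit in Definition 2.6. As $(y,t)\to(\bar x,0)$ we have $(S-y)/t\to L$, and so $d(y+tz)/t\to\|Qz\|$ locally uniformly.

**Proposition 2.10 (the limit mapping).** The mapping $A$ has closed graph and convex values. For $w\in A(z)$, $w'\in A(z')$, $\mu>0$ and $l\in L$,
$$A(\mu z+l)=\mu^pA(z),\qquad\|Qz\|^p\le\kappa\|w\|,\tag{2.9}$$
$$2\langle z-z',w-w'\rangle\ge-\varepsilon\max\{\|Qz\|,\|Qz'\|\}^{p-1}\|z-z'\|^2.\tag{2.10}$$

*Proof.* Set limits are closed. Choose $l_t\to l$ with $\bar x+tl_t\in S$. Then $A_{\bar x,t}(\mu z+l_t)=\mu^pA_{\bar x+tl_t,\mu t}(z)$, and passing to the limit gives the identity in (2.9). The two inequalities are the limits of (2.8) and (2.2). The term containing $K$ acquires a factor $t$ under rescaling and disappears.

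For convexity, let $w\in\operatorname{conv}A(z)$. Inequality (2.10) still holds for $(z,w)$, since it is affine in $w$. Put $R=2\|z\|+2$, and choose $s>0$ with $s\|w\|\le1$ and $s\varepsilon R^{p-1}\le\frac12$. Let $\zeta=z+sw$, so that $\|\zeta\|\le R/2$.

Suppose $z'+s'A_{\bar x,t}(z')=\zeta$ with $\|z'\|=R$ and $0\le s'\le s$. Then (2.2), applied to $\bar x+tz'$ and $\bar x$, gives
$$R^2\le2\langle z',z'-\zeta\rangle=-2s'\langle z',A_{\bar x,t}(z')\rangle\le(s\varepsilon R^{p-1}+2KtR)R^2 .$$
This is impossible for small $t$. By homotopy invariance of the Brouwer degree, the equation with $s'=s$ has a solution in $\mathbb B_R(0)$.

Letting $t\to0$ along a subsequence, we obtain $w'\in A(z')$ with $\|z'\|\le R$ and $z'+sw'=z+sw$. Now (2.10) forces $z'=z$, and hence $w=w'\in A(z)$. □

The next proposition is the only place where the threshold is used.

**Proposition 2.11 (a Lyapunov function).** Suppose $\lambda:=\varepsilon\kappa<p-1$. For every $V>0$ there is $K_1$ with the following property. Let $\Theta>0$, and let $u:[0,\Theta]\to\mathbb E$ be a Lipschitz solution of $-\dot u\in A(u)$. Suppose that $\|u(0)\|\le2$, that $\|\dot u\|\le V$ almost everywhere near $0$, and that $\|Qu\|\ge\frac12$ throughout. Then $\Theta\le K_1$ and $\max\|u\|\le K_1$.

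*Proof.* In this proof $s$ and $t$ denote times. Let $I$ be the set of full measure of interior times at which $v=-\dot u$ exists and belongs to $A(u)$. On $I$ put
$$z=Qu,\qquad\rho=\|z\|,\qquad r=\|v\|,\qquad Y=\langle z,v\rangle,\qquad c=\frac Y{\rho r}.$$
By (2.9), $r\ge\rho^p/\kappa\ge2^{-p}/\kappa$. The Lyapunov function is
$$\mathcal L=\log r-c+(p-\lambda)\log\rho .$$

*Step 1: comparison with rescaled solutions.* Fix $s<t$ in $I$ and $b\in\mathbb R$. Put $h=t-s$ and $l=u(s)-z(s)\in L$. For $\mu$ near $1$, (2.9) shows that
$$u_\mu(\tau)=l+\mu\Bigl(u\bigl(s+b(\mu-1)+\mu^{p-1}(\tau-s)\bigr)-l\Bigr)$$
is also a solution on $[s,t]$. Apply (2.10) and Gronwall's inequality to $u_\mu-u$, divide by $(\mu-1)^2$, and let $\mu\to1$. The result is
$$\|z(t)-bv(t)+\zeta\|^2\le\exp\Bigl(\varepsilon\int_s^t\rho^{p-1}\Bigr)\|z(s)-bv(s)\|^2,\tag{2.11}$$
where
$$\zeta=(\mathrm{Id}-Q)\bigl(u(t)-u(s)\bigr)-(p-1)h\,v(t)=O(h).$$

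*Step 2: regularity.* Write $\Delta$ for increments from $s$ to $t$. With constants that may depend on $u$, (2.11) gives
$$-2b\,\Delta Y+b^2\Delta(r^2)\le C'h(1+b^2)\qquad\text{for all }b\in\mathbb R.$$
Hence $W(t)=C't-r(t)^2$ is nondecreasing on $I$, and $(\Delta Y)^2\le C'h\,\Delta W$. Since $W$ is bounded, the Cauchy–Schwarz inequality shows that $Y$ extends to an absolutely continuous function.

As a function of $(\rho,Y,r)$, $\mathcal L$ is Lipschitz on the relevant range, and $\partial_r\mathcal L=(1+c)/r\ge0$ whenever $r\ge|Y|/\rho$. Since $\Delta r\le C''h$, it follows that $\Delta\mathcal L\le C'''\int_s^t(1+|\dot Y|)$. So on $I$, $\mathcal L$ is the sum of an absolutely continuous function and a nonincreasing one. In particular,
$$\mathcal L(t)-\mathcal L(s)\le\int_s^t\dot{\mathcal L}.\tag{2.12}$$

*Step 3: the differential inequality.* At almost every $s\in I$, the functions $Y$ and $r$ are differentiable along $I$, and there is a sequence $t\downarrow s$ in $I$ with $v(t)\to v(s)$. Along this sequence $\zeta/h\to-(\mathrm{Id}-Q)v-(p-1)v$. Since $\frac d{dt}\rho^2=-2Y$, (2.11) yields
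$$-2pY-2b\dot Y+2b^2r\dot r+2b(p-1)r^2+2b\|(\mathrm{Id}-Q)v\|^2\le\varepsilon\rho^{p-1}\|z-bv\|^2 .$$
Take $b=\beta\rho/r$ with $\beta\ge0$. Discard the last term on the left, and use $\varepsilon\rho^{p-1}\le\lambda r/\rho$.

Let a prime denote $(\rho/r)\,d/dt$, and put $n=(\log r)'$. Then $(\log\rho)'=-c$ and $Y'=\rho r\,(c'+cn-c^2)$. Division by $2\rho r$ gives
$$-pc+\beta\,(p-1-c'-cn+c^2)+\beta^2n\le\tfrac\lambda2\,(1-2\beta c+\beta^2).$$
The choice $\beta=0$ shows that $c\ge-\lambda/(2p)>-\frac12$. Now choose $\beta=1+c$ and divide by $\beta$:
$$\begin{aligned}n-c'&\le-(p-1)-c^2+\frac{pc}{1+c}+\frac\lambda2\Bigl(\frac1{1+c}+1-c\Bigr)\\&=-(p-1-\lambda)+(p-\lambda)c-c^2-\Bigl(p-\frac\lambda2\Bigr)\frac{c^2}{1+c}.\end{aligned}$$
Therefore $\mathcal L'=n-c'-(p-\lambda)c\le-(p-1-\lambda)$.

*Step 4: conclusion.* Let $s\to0$ in (2.12). For $t\in I$ we obtain
$$\mathcal L(t)+(p-1-\lambda)\int_0^t\frac r\rho\le\log V+1+p\log2 .$$
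On the other hand, $\mathcal L\ge(2p-\lambda)\log\rho-\log\kappa-1$ and $\rho\ge\frac12$. So $\rho$ and $\int_0^\Theta r/\rho$ are bounded in terms of $p,\lambda,\kappa,V$ alone. This bounds the length $\int_0^\Theta r$, and hence $\|u\|$. It also bounds $\Theta$, because $r/\rho\ge2^{1-p}/\kappa$. □

### 2.5 Convergence of Picard iterations

**Theorem 2.12 (convergence below the exact threshold).** Let $T:\mathbb E\to\mathbb E$ be definable, with nonempty closed fixed point set $S$. Let $U$ be open and $p>1$. Suppose that

(a) $T$ is almost averaged of order $p$ on $U$, with constants $\alpha,\varepsilon,K$;

(b) $d(x)^p\le\kappa\|x-Tx\|$ for all $x\in U$;

(c) $\varepsilon\kappa<p-1$.

Then there is a dense, relatively open subset $S'$ of $S\cap U$ with the following property. For each $\bar x\in S'$ there is $C$ such that every Picard iteration with $x^0\notin S$ close enough to $\bar x$ converges to some $x^*\in S$, and
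$$\|x^k-x^*\|+(k+1)\|x^{k+1}-x^k\|\le C\bigl(k+d(x^0)^{1-p}\bigr)^{-1/(p-1)}\qquad(k\ge0).\tag{2.13}$$
In particular, $\sum_k\|x^{k+1}-x^k\|<\infty$.

Being dense, $S'$ contains every isolated fixed point in $U$. Neither $\alpha$ nor $K$ appears in (c).

The exponent in (2.13) is optimal for every mapping for which the exponent in (b) is attained, in the sense that $\liminf_{x\to\bar x}\|Fx\|/d(x)^p<\infty$. Indeed, if $d(x^0)=\delta$ and $r_0=O(\delta^p)$, then (2.3) gives $d(x^k)\ge\delta/2$ for all $k\le c\delta^{1-p}$, with $c>0$ independent of $\delta$.

*Proof of Theorem 2.12.* The conclusion is an open condition on $\bar x$. By Lemma 2.7 it suffices to prove it at a regular point. The main task is the following claim.

**Claim.** There is $K_2$ such that, for every $x^0$ close to $\bar x$ with $\delta=d(x^0)>0$, some index $n$ satisfies
$$n\le K_2\delta^{1-p},\qquad d(x^n)\le\delta/2,\qquad\max_{k\le n}\|x^k-x^0\|\le K_2\delta.\tag{2.14}$$

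Let $y\in S$ be a nearest point to $x^0$, and put $k_1=\lceil c\delta^{1-p}\rceil$. As long as the iterates remain in $\mathbb B_{2\delta}(y)$, (2.3) and Proposition 2.9 give
$$\|x^{k+1}-y\|\le\delta\exp\Bigl(C(k+1)\delta^{p-1}+C\delta\log(k+2)\Bigr).$$
We can therefore fix $c>0$ so that $x^0,\dots,x^{k_1}\in\mathbb B_{2\delta}(y)$ whenever $\delta$ is small. For each fixed $R\ge2$ and small $\delta$, Proposition 2.9 also gives
$$r_k\le V_R\,\delta^p\quad\text{if }k\ge k_1\text{ and }x^0,\dots,x^k\in\mathbb B_{R\delta}(y),\qquad V_R=C_1(R/c+R^p).\tag{2.15}$$

Take $K_1$ from Proposition 2.11 with $V=V_3$, and put $R=K_1+3$. Let $n\ge k_1$ be the first index at which one of the following occurs:
$$d(x^n)\le\delta/2,\qquad\|x^n-y\|>R\delta,\qquad(n-k_1)\delta^{p-1}\ge R.$$
The claim follows if the first alternative occurs for all $x^0$ close to $\bar x$. Suppose that it fails along a sequence of starting points tending to $\bar x$.

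For each of these, consider the polygon that takes the value $(x^{k_1+j}-y)/\delta$ at time $j\delta^{p-1}$, for $0\le j\le n-k_1$. It is an Euler polygon for $-\dot u=A_{y,\delta}(u)$ and starts in $\mathbb B_2(0)$. By (2.15) it is $V_R$-Lipschitz, and its speed is at most $V_3$ up to time $1/V_3$. The final times are bounded above and bounded away from zero.

A subsequence of the polygons converges to a Lipschitz curve $u$ on some $[0,\Theta]$, with weak convergence of the derivatives. At almost every time, all cluster points of the velocities lie in $-A(u)$. This set is closed and convex by Proposition 2.10, so Mazur's lemma gives $-\dot u\in A(u)$ almost everywhere. Moreover $\|Qu\|\ge\frac12$ throughout, and either $\|u(\Theta)\|\ge R$ or $\Theta\ge R$. This contradicts Proposition 2.11 and proves the claim.

Apply the claim repeatedly. It produces indices $0=n_0<n_1<\cdots$ such that $\delta_i=d(x^{n_i})$ satisfies $\delta_{i+1}\le\delta_i/2$. If some $\delta_i$ vanishes, the iteration is constant from then on. All iterates stay within $2K_2\delta_0$ of $x^0$, so the claim remains applicable, and they converge to some $x^*\in S$. For $n_i\le k<n_{i+1}$,
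$$\|x^k-x^*\|\le3K_2\delta_i,\qquad k+\delta_0^{1-p}\le(K_2+1)\sum_{j\le i}\delta_j^{1-p}\le C\delta_i^{1-p}.$$
This proves the bound on $\|x^k-x^*\|$.

Finally, the iterates with indices from $\lfloor k/2\rfloor$ to $k$ lie in $\mathbb B_t(x^*)$, where $t=C(k+\delta_0^{1-p})^{-1/(p-1)}$. Since $t^{p-1}\le C/(k+1)$, Proposition 2.9 gives $r_k\le Ct/(k+1)$. □

Convergence persists for set-valued mappings that are neither definable nor almost averaged.

**Corollary 2.13 (set-valued mappings).** In Theorem 2.12 let $K=0$. Then $S'$ can be chosen so that, for each $\bar x\in S'$, there is $\eta>0$ with the following property. Suppose $\widetilde T:\mathbb E\rightrightarrows\mathbb E$ satisfies $\widetilde Tx\subset\mathbb B_{\eta d(x)^p}(Tx)$ near $\bar x$. Then every sequence $\tilde x^{k+1}\in\widetilde T\tilde x^k$ started close enough to $\bar x$ converges to some $x^*\in S$, and $\|\tilde x^k-x^*\|=O(k^{-1/(p-1)})$.

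*Proof.* Let $S'$ consist of the points of $S\cap U$ near which (2.14) holds for some $K_2$. Compare $\tilde x^k$ with the Picard iteration of $T$ from the same starting point, and put $E_k=\|\tilde x^k-x^k\|$. While $k<n$ and $E_k\le\delta/4$, (2.1) gives
$$E_{k+1}\le(1+C\delta^{p-1})E_k+C\eta\delta^p .$$
Since $n\le K_2\delta^{1-p}$, we get $E_k\le C\eta\delta\le\delta/4$ for all $k\le n$ when $\eta$ is small. So $(\tilde x^k)$ satisfies (2.14) with $3\delta/4$ in place of $\delta/2$ and $K_2+1$ in place of $K_2$. Iterating this as in the proof of Theorem 2.12 gives the result. □

## 3. Applications and sharpness

### 3.1 Forward–backward splitting

Consider the inclusion $0\in B_1x+B_2x$, where $B_1:\mathbb E\rightrightarrows\mathbb E$, and $B_2:\mathbb E\to\mathbb E$ is continuous. Let $S$ be its solution set. The forward–backward result of [15, Section 3.2.1] assumes linear subregularity and a small step. In the degenerate case we obtain a condition on the problem data in which the step does not appear.

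**Theorem 3.1 (nonmonotone forward–backward).** Let $B_1,B_2$ be definable, let $S\ne\emptyset$, and let $\beta,\kappa>0$ and $\tau_1,\tau_2\ge0$. For all $x,x'$ in a neighborhood of $S$, all $b\in B_1x$ and $b'\in B_1x'$, and $\delta=\max\{d(x),d(x')\}$, suppose that
$$\begin{aligned}\langle x-x',b-b'\rangle&\ge-\tau_1\delta^{p-1}\|x-x'\|^2,\\\langle x-x',B_2x-B_2x'\rangle&\ge\beta\|B_2x-B_2x'\|^2-\tau_2\delta^{p-1}\|x-x'\|^2,\\ d(x)^p&\le\kappa\|b+B_2x\|.\end{aligned}$$
Let $s\in(0,2\beta)$ be such that $(\mathrm{Id}+sB_1)^{-1}$ is a continuous function on $\mathbb E$. If
$$2(\tau_1+\tau_2)\kappa<p-1,$$
then the conclusions of Theorem 2.12 and Corollary 2.13 hold for $T=(\mathrm{Id}+sB_1)^{-1}(\mathrm{Id}-sB_2)$, with $S'$ dense and open in $S$.

*Proof.* The mapping $T$ is continuous and definable, and $\operatorname{Fix}T=S$. We work on a small ball about a point of $S$, and $o(1)$ refers to its radius tending to $0$. Put $a=x-sB_2x$ and $u=Tx$. Let $\Delta$ denote the difference of the quantities belonging to $x$ and $x'$, and put $\tilde\delta=\max\{d(u),d(u')\}$. The first two hypotheses give
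$$\begin{aligned}(1-2s\tau_1\tilde\delta^{p-1})\|\Delta u\|^2+\|\Delta a-\Delta u\|^2&\le\|\Delta a\|^2\\&\le(1+2s\tau_2\delta^{p-1})\|\Delta x\|^2-\Bigl(\frac{2\beta}s-1\Bigr)\|\Delta x-\Delta a\|^2 .\end{aligned}$$
In particular, $T$ and $\mathrm{Id}-sB_2$ are $(1+o(1))$-Lipschitz, and so $\tilde\delta\le(1+o(1))\delta$. Hence (2.1) holds with
$$K=0,\qquad\varepsilon=2s(\tau_1+\tau_2)+o(1),\qquad\frac{1-\alpha}\alpha=\frac12\min\Bigl\{1,\frac{2\beta}s-1\Bigr\}.$$

The vector $(\mathrm{Id}-sB_2)x-(\mathrm{Id}-sB_2)u$ belongs to $s(B_1+B_2)u$ and has norm at most $(1+o(1))\|Fx\|$. Thus $d(u)^p\le(\kappa/s+o(1))\|Fx\|$. Since $d(x)\le d(u)+\|Fx\|$ and $p>1$, the same estimate holds for $d(x)^p$.

The product of the two constants is $2(\tau_1+\tau_2)\kappa+o(1)$, which is less than $p-1$. □

The case $B_2=0$ is the proximal point method for a hypomonotone operator.

### 3.2 Sharpness

We identify $\mathbb R^2$ with $\mathbb C$.

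**Example 3.2 (the constant $p-1$, and pointwise hypotheses).** Let $Fz=i|z|^{p-1}z$. Then $S=\{0\}$, and (b) holds with $\kappa=1$. With $\hat z=z/|z|$,
$$2\langle h,DF\,h\rangle=2(p-1)|z|^{p-1}\langle\hat z,h\rangle\langle i\hat z,h\rangle\ge-(p-1)|z|^{p-1}|h|^2,\qquad\|DF\|\le p|z|^{p-1}.$$
So (a) holds near $0$ with $K=0$, for every $\alpha$ and every $\varepsilon>p-1$. If $p\ge2$, it also holds with $\varepsilon=p-1$ and $K=p^2/\alpha$. But $|Tz|^2=(1+|z|^{2p-2})|z|^2$, so every nonzero orbit diverges. The constant in (c) is therefore optimal.

The *pointwise* violation of this mapping at $0$, on $\mathbb B_\delta(0)$, is only $\delta^{2p-2}/\alpha=o(\delta^{p-1})$. If (2.1) were assumed only for $y\in S$, Theorem 2.12 would thus be false for every $\varepsilon>0$. △

**Example 3.3 (definability).** Fix a small $\epsilon>0$ and put $t_n=\epsilon^n$ for $n\in\mathbb Z$. Let $\varphi$ be the continuous function that equals $t_n^{p-1}$ on $[2t_{n+1},t_n]$ and is affine on $[t_{n+1},2t_{n+1}]$. Then $\varphi(t)\ge(t/2)^{p-1}$. Define
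$$b(t)=\Bigl(\tfrac12\int_0^ts^3\varphi'(s)^2\,ds\Bigr)^{1/2},\qquad F_0z=\Bigl(\frac{b(|z|)}{|z|}+i\varphi(|z|)\Bigr)z .$$
In the polar frame at $|z|=t$, the symmetric part of $DF_0$ has diagonal entries $b'$ and $b/t$ and off-diagonal entry $t\varphi'/2$. Its determinant is zero, so it is positive semidefinite. Since $F_0(\epsilon z)=\epsilon^pF_0(z)$, we have $\|DF_0\|=O(|z|^{p-1})$. Direct integration gives $b(t_n)\le2\epsilon t_n^p$.

Put $Fz=F_0z-2\epsilon|z|^{p-1}z$. Near $0$, (a) holds with $\varepsilon=5p\epsilon$ and $K=0$, and (b) holds with $\kappa=2^{p-1}$. So $\varepsilon\kappa$ is as small as we please.

On the circles $|z|=t_n$ we have $\langle z,Fz\rangle\le0$, and hence $|Tz|>|z|$. Near $0$, $|Tz|$ is an increasing function of $|z|$. Orbits near $0$ therefore cannot cross these circles inwards, and the conclusion of Theorem 2.12 fails. △

**Example 3.4 (exceptional fixed points).** On $\mathbb C\times\mathbb R$ let $p=2$ and
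$$F(z,s)=\bigl((a+i\varphi)z,\ 0\bigr),\qquad\varphi=s^2,\qquad a=(|z|-\varphi)_++2\varphi(\varphi-|z|)_+ .$$
This mapping is semialgebraic, $S=\{0\}\times\mathbb R$, and (b) holds with $\kappa=\sqrt2$.

Write $2\varphi(\varphi-|z|)_+=2\varphi^2-2\varphi\min\{|z|,\varphi\}$. Near the origin this shows that $DF=M+O(|s||z|)$, where $M=(i\varphi+\Sigma)\oplus0$ and $\Sigma$ is symmetric with eigenvalues in $[2\varphi^2,\frac14]$. It follows that $\|Mh\|^2\le\frac32\langle h,Mh\rangle$. Hence (a) holds on small balls about the origin with $\alpha=3/4$, $K=0$ and arbitrarily small $\varepsilon$.

For small $s\ne0$, the factor $|1-a-i\varphi|$ is less than $1$ at $z=0$ and greater than $1$ at $|z|=\varphi$. It equals $1$ on an intermediate circle, on which $T$ acts as a nontrivial rotation. These circles accumulate at the origin, so the origin does not belong to $S'$. △

## References

[1] J. H. Alcantara, Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions, arXiv:2611.20523.

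[2] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).

[3] Ph. Bénilan and M. G. Crandall, Regularizing effects of homogeneous evolution equations, in *Contributions to Analysis and Geometry*, Johns Hopkins Univ. Press, 1981.

[4] A. Bërdëllima, F. Lauster and D. R. Luke, α-firmly nonexpansive operators on metric spaces, arXiv:2104.11302.

[5] J. M. Borwein, G. Li and M. K. Tam, Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity, arXiv:1510.06823.

[6] M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps, arXiv:2601.15996.

[7] J. Diakonikolas, Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.

[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

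[9] B. Evens, P. Pas, P. Latafat and P. Patrinos, Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity, arXiv:2305.03605.

[10] Z. Jia, Y. Shehu and Y. Yao, Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding, arXiv:2607.24643.

[11] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998).

[12] F. Lauster and D. R. Luke, Convergence of proximal splitting algorithms in CAT(κ) spaces and beyond, arXiv:2105.05691.

[13] T. Liu and B. F. Lourenço, Concrete convergence rates for common fixed point problems under Karamata regularity, arXiv:2407.13234.

[14] D. R. Luke, M. Teboulle and N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, *Math. Program.* 180 (2020).

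[15] D. R. Luke, N. H. Thao and M. K. Tam, Quantitative convergence analysis of iterated expansive, set-valued mappings, *Math. Oper. Res.* 43 (2018); arXiv:1605.05725.

[16] C. Miller, Expansions of the real field with power functions, *Ann. Pure Appl. Logic* 68 (1994).

[17] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
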